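\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\graph}{graph}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{An elementary proof of graphical stability\\ for set-valued integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

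\maketitle

\begin{abstract}
With a view to sampling and smoothing methods in nonsmooth optimization, Le
recently proved that parameterized Aumann integrals converge graphically, in
excess distance, when the integrating measures converge weakly. We give a short
proof of this theorem in its full generality. The idea is to integrate the
distance from one remote point to the values of the integrand. This distance is
nonnegative, lower semicontinuous and attained by an explicit selection, and
the theorem reduces to a single chain of inequalities. The only tools are
monotone convergence and projection onto a closed convex subset of $\R^d$. The
same proof covers arbitrary metric sample spaces, and closed-graph integrands
that are not locally bounded.
\end{abstract}

\section{Introduction}

Expected subdifferentials and the mean fields of nonsmooth stochastic
algorithms \cite{BHS} are set-valued integrals in the sense of Aumann
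\cite{Aumann}. Computing with them usually means changing the measure, for
instance by sampling or by mollification \cite{ENW}. One then needs to know
that the change creates no spurious values in the limit.

For a fixed measure, semicontinuity of the integral in a parameter is classical
\cite{Aumann,Yannelis}. Independent sampling is covered by set-valued laws of
large numbers \cite{AV,SX,NW}, and weakly convergent measures were considered
by Artstein and Wets \cite{AW}. Related closure properties appear in game
theory \cite{SZ,Balder} and in stochastic approximation with Markov noise
\cite{YB}.

\bigskip

This note concerns the following result of Le \cite[Theorem~1]{Le}. Take a
compact set $\Theta\subset\R^p$, probability measures $\mu_k\Rightarrow\mu$ on
a Polish space $S$, and a jointly outer semicontinuous map
$G:\Theta\times S\rightrightarrows\R^d$ with nonempty compact convex values.
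Put
\begin{equation}\label{eq:H}
H_k(\theta):=\int_S G(\theta,s)\dd\mu_k(s),
\qquad
H(\theta):=\int_S G(\theta,s)\dd\mu(s).
\end{equation}
Under a superlinear moment bound, the excess of the graph of $H_k$ over the
graph of $H$ tends to zero.

The proof in \cite{Le} works with support functions. It exchanges support
function and integral, a step that rests on measurable selection. It then
truncates, using the de la Vall\'ee-Poussin criterion, applies the Portmanteau
theorem, and makes the estimate uniform with a net on the sphere. A set-valued
Fubini theorem handles the parameter. Finally, a criterion for graphical
convergence is applied, for which $H_k$ and $H$ must be outer semicontinuous
and compact valued. One can shorten this by quoting a Fatou lemma for signed
integrands and varying measures \cite{FKL,FKR}, but that moves the truncation
into the citation and leaves the exchange formula in place. A Young measure
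argument, in the spirit of \cite{Balder}, would rely instead on Prokhorov's
theorem and disintegration.

\bigskip

We keep from \cite{Le} the use of convergent parameter sequences and of a
Portmanteau inequality, but we integrate a different function: the distance
from $G(\theta,s)$ to a remote point $Ru$, where $\|u\|=1$ and $R$ is large.
If $x_k\in H_k(\theta_k)$ and $(\theta_k,x_k)\to(\theta,x)$, then
\begin{align*}
R-\langle u,h\rangle
&\le \int_S\dist(Ru,G(\theta,s))\dd\mu(s)\\
&\le \liminf_{k\to\infty}\int_S\dist(Ru,G(\theta_k,s))\dd\mu_k(s)
\le R-\langle u,x\rangle+o_{R\to\infty}(1),
\end{align*}
where $h\in H(\theta)$ is the average of the points of $G(\theta,s)$ nearest
to $Ru$. So no hyperplane strongly separates $x$ from $H(\theta)$, and the
theorem follows.

Two features of the distance account for the simplification. It is
nonnegative, so the limit in $k$ needs no integrability hypothesis, and the
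moment bound enters through a pointwise inequality between vectors. It is also
attained at a unique point, so no selection theorem is needed. Describing sets
by their distance functions is a classical idea \cite{Wijsman,HU}, as is the
limit $\|Ru-y\|-R\to-\langle u,y\rangle$, which is the Euclidean Busemann
function. Our contribution is to combine them into a proof of Le's theorem.

\paragraph{Organization of the paper}
Section~\ref{sec:prelims} proves three elementary lemmas.
Section~\ref{sec:main} states the theorem and derives it from them through
Lemma~\ref{lem:limit}. Remark~\ref{rem:assumptions},
Corollary~\ref{cor:equations}, Proposition~\ref{prop:compact} and
Section~\ref{sec:applications} are complements and play no part in that proof.

\paragraph{Notation}
The space $S$ is Polish, with metric $d_S$. Measures and measurable functions
are Borel, and $\Rightarrow$ stands for weak convergence. Norms are Euclidean.
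For nonempty sets $A,B$ in a Euclidean space, compact or not, the excess of $A$
over $B$ is $\D(A,B):=\sup_{a\in A}\dist(a,B)$. We write
$\graph_\Theta H:=\{(\theta,x):\theta\in\Theta,\ x\in H(\theta)\}$.

\section{Preliminaries}
\label{sec:prelims}

\subsection{On superlinear growth and weak convergence}

The first lemma says that the distance to a remote point is nearly affine, with
an error that is small relative to any superlinear function.

\begin{lemma}[Distance to a remote point]\label{lem:remote}
Let $\Phi:\R_+\to\R_+$ satisfy $\Phi(t)/t\to\infty$ as $t\to\infty$, and let
$\eps>0$. There is $R>0$ such that, whenever $u,y\in\R^d$, $\|u\|=1$ and
$\|y\|\le t$,
\[
R-\langle u,y\rangle
\le\|Ru-y\|
\le R-\langle u,y\rangle+\eps\bigl(1+\Phi(t)\bigr).
\]
\end{lemma}

\begin{proof}
The lower bound is the Cauchy--Schwarz inequality. Choose $T>0$ such that
$2t\le\eps\Phi(t)$ for $t\ge T$, and set $R:=T^2/(2\eps)$. If $t\ge T$, the
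upper bound follows from $\|Ru-y\|\le R+t\le R-\langle u,y\rangle+2t$. If
$t<T$, then
\[
\|Ru-y\|\le\frac{R^2+\|Ru-y\|^2}{2R}
=R-\langle u,y\rangle+\frac{\|y\|^2}{2R}
\le R-\langle u,y\rangle+\eps.\qedhere
\]
\end{proof}

The second lemma is the textbook Portmanteau inequality for nonnegative
functions, written with a parameter. We include the usual proof by Lipschitz
approximation.

\begin{lemma}[Portmanteau inequality]\label{lem:portmanteau}
Let $f:\Theta\times S\to\R_+$ be lower semicontinuous. If $\theta_k\to\theta$
in $\Theta$ and $\mu_k\Rightarrow\mu$, then
\[
\int_S f(\theta,s)\dd\mu(s)\le\liminf_{k\to\infty}\int_S f(\theta_k,s)\dd\mu_k(s).
\]
\end{lemma}

\begin{proof}
Give $\Theta\times S$ the metric
$\rho((\theta,s),(\theta',s')):=\|\theta-\theta'\|+d_S(s,s')$. The functions
$f_n(z):=\min\{n,\inf_{z'}[f(z')+n\rho(z,z')]\}$ are bounded and $n$-Lipschitz,
and they increase to $f$ because $f$ is nonnegative and lower semicontinuous.
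For fixed $n$,
\[
\int_S f(\theta_k,\cdot)\dd\mu_k
\ge\int_S f_n(\theta,\cdot)\dd\mu_k-n\|\theta_k-\theta\|
\xrightarrow[k\to\infty]{}\int_S f_n(\theta,\cdot)\dd\mu .
\]
Monotone convergence in $n$ gives the claim.
\end{proof}

\subsection{Set-valued analysis}

We use the same two notions as \cite{Le}.

\begin{definition}
The Aumann integral $\int_S F\dd\mu$ of $F:S\rightrightarrows\R^d$ consists of
the vectors $\int_S g\dd\mu$, where $g$ is $\mu$-integrable and $g(s)\in F(s)$
for $\mu$-almost every $s$. Such a $g$ is called an integrable selection.
\end{definition}

\begin{definition}
A map $G$ from a metric space to the nonempty subsets of $\R^d$ is outer
semicontinuous if, for every $z$, $\D(G(z'),G(z))\to0$ as $z'\to z$.
\end{definition}

The next facts are standard (compare \cite{CV}), and we prove them directly.

\begin{lemma}[Nearest points]\label{lem:nearest}
Let $G:\Theta\times S\rightrightarrows\R^d$ be outer semicontinuous with
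nonempty compact convex values, and let $a\in\R^d$. Then
$z\mapsto\dist(a,G(z))$ is lower semicontinuous, and the unique point
$\pi_a(z)$ of $G(z)$ nearest to $a$ is a Borel function of $z$.
\end{lemma}

\begin{proof}
The first claim holds for every $a$, since
$\dist(a,G(z))\le\dist(a,G(z'))+\D(G(z'),G(z))$. For the second, enumerate
$\mathbb{Q}^d$ and let $q_n(z)$ be the first $q\in\mathbb{Q}^d$ such that
\[
\dist(q,G(z))<1/n
\qquad\text{and}\qquad
\|a-q\|<\dist(a,G(z))+1/n.
\]
Such a $q$ exists near $\pi_a(z)$, and $q_n$ is Borel by the first claim. The
sequence $(q_n(z))_n$ is bounded, and each of its cluster points is a point of
$G(z)$ nearest to $a$. Hence $q_n\to\pi_a$ pointwise.
\end{proof}

\section{Main result}
\label{sec:main}

Fix a nonempty compact set $\Theta\subset\R^p$, a map
$G:\Theta\times S\rightrightarrows\R^d$, and probability measures
$\mu_k\Rightarrow\mu$ on $S$. Write $\mu_\infty:=\mu$. The hypotheses are those
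of \cite[Assumption~1]{Le}.

\begin{assumption}\label{ass:main}
\leavevmode
\begin{enumerate}
\item (Joint outer semicontinuity) The map $G$ is outer semicontinuous and
locally bounded on $\Theta\times S$. Its values are nonempty, compact and
convex.
\item (Superlinear integrability) Every $y\in G(\theta,s)$ satisfies
$\|y\|\le\kappa(\theta)m(s)$, where $\kappa:\Theta\to\R_+$ is locally bounded
and $m:S\to\R_+$ is measurable. For some convex $\Phi:\R_+\to\R_+$,
\[
\lim_{t\to\infty}\frac{\Phi(t)}{t}=\infty
\qquad\text{and}\qquad
M:=1+\sup_{k\in\N\cup\{\infty\}}\int_S\Phi(m(s))\dd\mu_k(s)<\infty.
\]
\end{enumerate}
\end{assumption}

\begin{theorem}[{Graphical stability, Le \cite[Theorem~1]{Le}}]\label{th:main}
Under Assumption~\ref{ass:main}, the maps defined in \eqref{eq:H} satisfy
\[
\D(\graph_\Theta H_k,\graph_\Theta H)\xrightarrow[k\to\infty]{}0.
\]
\end{theorem}

\begin{remark}[On assumptions]\label{rem:assumptions}
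The proof below gives somewhat more.
\begin{enumerate}
\item Completeness and separability of $S$ are never used, so $S$ may be any
metric space.
\item Outer semicontinuity and local boundedness may be replaced by closedness
of the graph of $G$, because all we need from them is that
$\dist(a,G(\cdot))$ is lower semicontinuous. Indeed, suppose the graph is
closed, $z_n\to z$ and $\dist(a,G(z_n))\to\ell<\infty$. Then
$(\pi_a(z_n))_n$ has a cluster point, which lies in $G(z)$ at distance $\ell$
from $a$. An example on $S=[0,1]$ is $G(\theta,s)=\{s^{-1/2}\}$ for $s>0$ and
$G(\theta,0)=\{0\}$. Its support function in the direction $1$ is not upper
semicontinuous.
\end{enumerate}
\end{remark}

The consequence for generalized equations follows quickly, once the graph of
$H$ is known to be compact (Proposition~\ref{prop:compact} below).

\begin{corollary}[{Generalized equations, Le \cite[Corollary~2]{Le}}]
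\label{cor:equations}
Suppose that Assumption~\ref{ass:main} holds and that
$N:\Theta\rightrightarrows\R^d$ has closed graph. If the sets
$Z_k:=\{\theta\in\Theta:0\in H_k(\theta)+N(\theta)\}$ and
$Z:=\{\theta\in\Theta:0\in H(\theta)+N(\theta)\}$ are nonempty, then
$\D(Z_k,Z)\to0$.
\end{corollary}

\begin{proof}
Take any $\theta_k\in Z_k$, and $x_k\in H_k(\theta_k)$ with
$-x_k\in N(\theta_k)$. By Theorem~\ref{th:main} and
Proposition~\ref{prop:compact}, every subsequence of $(\theta_k,x_k)$ has a
cluster point $(\theta,x)\in\graph_\Theta H$. Then $-x\in N(\theta)$, so
$\theta\in Z$. Thus $\dist(\theta_k,Z)\to0$.
\end{proof}

\paragraph{Proof of the main result}
Since $\Theta$ is compact, $\kappa\le K$ for some $K>0$. Replacing $m$ by $Km$
and $\Phi$ by $\Phi(\cdot/K)$ leaves $M$ unchanged, so we may assume that
\begin{equation}\label{eq:envelope}
\|y\|\le m(s)\qquad\text{for all }\theta\in\Theta,\ s\in S,\ y\in G(\theta,s).
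\end{equation}
Superlinearity gives a constant $c$ with $t\le c+\Phi(t)$ for all $t\ge0$.
Hence $\int_S m\dd\mu_k\le c+M$ for $k\in\N\cup\{\infty\}$, and all the sets
$H_k(\theta)$ and $H(\theta)$ lie in one ball. They are nonempty, because
$\pi_0(\theta,\cdot)$ is an integrable selection. They are convex, because
convex combinations of selections are selections.

\begin{lemma}[Limits of graph points]\label{lem:limit}
Under Assumption~\ref{ass:main}, if $\theta_k\to\theta$ in $\Theta$,
$x_k\in H_k(\theta_k)$ and $x_k\to x$, then $\dist(x,H(\theta))=0$.
\end{lemma}

\begin{proof}
Suppose that $\eta:=\dist(x,H(\theta))>0$. Let $\bar x$ be the projection of
$x$ onto the closure of the convex set $H(\theta)$. The unit vector
$u:=(x-\bar x)/\eta$ satisfies
\begin{equation}\label{eq:separation}
\langle u,h\rangle\le\langle u,\bar x\rangle=\langle u,x\rangle-\eta
\qquad\text{for all }h\in H(\theta).
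\end{equation}
Take $R$ from Lemma~\ref{lem:remote} with $\eps:=\eta/(2M)$. Let
$g(s):=\pi_{Ru}(\theta,s)$ be the point of $G(\theta,s)$ nearest to $Ru$. By
Lemma~\ref{lem:nearest} and \eqref{eq:envelope}, $g$ is an integrable
selection, so $h:=\int_S g\dd\mu$ belongs to $H(\theta)$. Write
$x_k=\int_S g_k\dd\mu_k$ with $g_k(s)\in G(\theta_k,s)$ for $\mu_k$-almost
every $s$. Then
\begin{align*}
R-\langle u,h\rangle
&\le\int_S\|Ru-g\|\dd\mu=\int_S\dist(Ru,G(\theta,s))\dd\mu(s)
&&\text{(Lemma~\ref{lem:remote})}\\
&\le\liminf_{k\to\infty}\int_S\dist(Ru,G(\theta_k,s))\dd\mu_k(s)
&&\text{(Lemmas~\ref{lem:portmanteau} and~\ref{lem:nearest})}\\
&\le\liminf_{k\to\infty}\int_S\|Ru-g_k\|\dd\mu_k
&&\text{($g_k$ is a selection)}\\
&\le\lim_{k\to\infty}\bigl(R-\langle u,x_k\rangle+\eps M\bigr)
&&\text{(Lemma~\ref{lem:remote}, $t=m(s)$)}\\
&=R-\langle u,x\rangle+\eta/2 .
\end{align*}
Thus $\langle u,h\rangle\ge\langle u,x\rangle-\eta/2$, contrary to
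\eqref{eq:separation}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If the conclusion fails, there are $\delta>0$ and, for $k$ in a subsequence,
points $(\theta_k,x_k)\in\graph_\Theta H_k$ at distance at least $\delta$ from
$\graph_\Theta H$. Since $\Theta$ is compact and the $x_k$ are bounded, a
further subsequence converges to some $(\theta,x)\in\Theta\times\R^d$. Then
\[
\dist(x,H(\theta))\ge\dist\bigl((\theta,x),\graph_\Theta H\bigr)\ge\delta.
\]
This contradicts Lemma~\ref{lem:limit}, applied along that subsequence.
\end{proof}

\paragraph{On compactness of the graphs}
The proof of Theorem~\ref{th:main} is complete, and it did not use closedness
of Aumann integrals. Since \cite{Le} regards the graphs as compact sets, and
Corollary~\ref{cor:equations} uses this, we record why they are. Compactness of
the values goes back to Aumann \cite{Aumann}.

\begin{proposition}[Compact graphs]\label{prop:compact}
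Under Assumption~\ref{ass:main}, the sets $\graph_\Theta H$ and
$\graph_\Theta H_k$ are compact.
\end{proposition}

\begin{proof}
Let $\dd\nu:=(1+m)^{-1}\dd\mu$. By \eqref{eq:envelope}, the selections of
$G(\theta,\cdot)$ form a bounded subset of the Hilbert space $L^2(\nu;\R^d)$.
This subset is closed and convex, hence weakly compact. The linear map
$g\mapsto\int_S g\dd\mu=\int_S(1+m)g\dd\nu$ is continuous because
$1+m\in L^2(\nu)$. So $H(\theta)$ is compact. Lemma~\ref{lem:limit}, applied to
the constant sequence of measures $\mu$, now shows that the bounded set
$\graph_\Theta H$ is closed. The same argument applies to each $\mu_k$.
\end{proof}

\section{Applications to nonsmooth and stochastic optimization}
\label{sec:applications}

In \cite[Section~4]{Le}, the theorem is applied to sampled critical points, to
gradients of mollified functions, and to dynamics with parameter-dependent
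laws. The first two follow from Corollary~\ref{cor:equations} and
Theorem~\ref{th:main} exactly as explained there. The third can be read
directly from Lemma~\ref{lem:limit}, as follows.

Let $\theta\mapsto P_\theta$ be a weakly continuous family of probability
measures on $S$, indexed by $\Theta$. Suppose that $G$ satisfies
Assumption~\ref{ass:main} with the moment bound
$\sup_{\theta\in\Theta}\int_S\Phi(m)\dd P_\theta<\infty$, and consider the mean
field
\[
V(\theta):=\int_S G(\theta,s)\dd P_\theta(s).
\]
If $x_k\in V(\theta_k)$ and $(\theta_k,x_k)\to(\theta,x)$, then
Lemma~\ref{lem:limit} and Proposition~\ref{prop:compact}, with
$\mu_k=P_{\theta_k}$ and $\mu=P_\theta$, give $x\in V(\theta)$. Hence $V$ is
bounded on $\Theta$ and has closed graph and nonempty convex values. For $d=p$,
these are the local regularity conditions used in the existence theory for the
differential inclusion $\dot\theta\in V(\theta)$; see \cite{BHS}.

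\end{document}
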